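# Least Squares Model Averaging by Prediction Criteria: Exact Efficiency and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies model averaging weights that minimize the residual sum of squares times a function of the effective number of parameters. The leading example is the model average prediction criterion (MAPC) of Xie (2012). We show that its optimality theorem is false as stated: under its assumptions, the ratio of the loss to the lowest possible loss can exceed $n^{1/2-\epsilon}$. We then determine the efficiency of such criteria under weaker assumptions. These are independent homoskedastic errors with at least four moments, a growth condition on the candidate set, and either an oracle risk or a largest model dimension of order $o(n)$. If the candidates jointly span about $\rho n$ dimensions, the worst limiting ratio for MAPC is exactly $(1-\rho)^2/(1-2\rho)$ when $\rho<1/2$, and infinite otherwise. Within a class containing the classical criteria, optimality holds for every such candidate set if and only if the criterion agrees to second order with Rice's $T$. Averaging by $T$ is a convex program and needs no variance estimate. No method can dispense with the $o(n)$ condition. A leverage-weighted version of $T$ is optimal under heteroskedasticity, given Xie's moment and growth conditions, variances bounded away from zero and vanishing leverages.

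JEL classification: C13, C52, C53

Keywords: Model Averaging, Prediction Criterion, Optimality, Unknown Variance, Many Regressors

## 1 Introduction

Applied researchers seldom know which regressors belong in a model. Model averaging responds by combining the fits of several specifications. A rule for choosing the weights is called asymptotically optimal if its squared error, divided by that of the best weights, tends to one in probability.

Most of the theory concerns the Mallows criterion. Building on Li (1987), Hansen (2007) proved optimality for nested models and discrete weights. Wan, Zhang and Zou (2010) and Zhang (2021) covered non-nested models and continuous weights. Bellec (2018), Peng, Li and Yang (2025) and Peng (2025) gave finite sample bounds. Peng (2026) showed that the criterion attains the minimax excess loss when the errors are sub-Gaussian with known variance.

In practice the variance is unknown, and this brings further conditions. Wan et al. (2010) estimate it from the largest model and require that model to have dimension $O(\sqrt n)$. Peng et al. (2025) and Peng (2025) require a sufficiently accurate variance estimator as an input. Giraud (2008), Baraud, Giraud and Huet (2014) and Bellec (2018) also treat unknown variance, but those bounds either compare with the best single model or have a leading constant above one.

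Multiplicative criteria avoid a preliminary variance estimate. Xie (2012) adapted the prediction criterion of Amemiya (1980) to averaging and called it MAPC.[^1] Li, Zou, Zhang and Zhao (2021) used the generalized cross-validation (GCV) of Craven and Wahba (1979). The criteria of Akaike (1973), Shibata (1981) and Rice (1984) have the same form. All agree to first order, which makes them asymptotically interchangeable for bandwidth choice (Härdle, Hall and Marron 1988). Corrections for ensembles under a different target, out-of-sample risk, appear in Bellec, Du, Koriyama, Patil and Tan (2025) and Chen, Jiang and Zhang (2026).

In this paper, we show that the second-order term decides whether such a criterion is optimal for non-nested averaging. Our Assumptions 1–3 are weaker than those of Xie's Theorem 1. Under them, we find the exact worst-case loss ratio of each criterion, together with a design-by-design formula in the range where the worst case is finite. MAPC is optimal if the candidates jointly span $o(n)$ dimensions, or if they are nested and use at most a fixed fraction below one half of the $n$ dimensions. It is not optimal in general, even in Xie's setting. Rice's $T$ is optimal under Assumptions 1–3 alone, which allow candidates of any dimension when the oracle risk is $o(n)$. If the signal has bounded mean square, $T$ also inherits the optimality that Peng's (2026) bounds give for known variance, with only our $o(n)$ condition added. The criterion itself is due to Rice; our contribution is its analysis for averaging.

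Section 2 defines the criteria. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

[^1]: See also Xie (2015). All our statements about Xie's theorem refer to the 2012 working paper.

## 2 Model Averaging Prediction Criteria

We observe $y=\mu+u\in\mathbb R^n$. The errors $u_i$ are independent with mean zero and, until Section 3.4, a common variance $\sigma^2>0$. We condition on the regressors. For a random sample, our results therefore apply whenever their assumptions hold almost surely.

There are $M$ candidate models. Model $m$ has projection matrix $P_m$ of rank $k_m$. Let $K=\max_m k_m$. Let $\Pi$ be the projection on the span of all candidate regressors, and let $p\le n$ be its rank. These objects may depend on $n$. Nested models have $p=K$, whereas non-nested models can have $p$ much larger than $K$.

Let $H_M$ be the unit simplex in $\mathbb R^M$, with vertices $w_m^0$. For $w\in H_M$, put
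$$P(w)=\sum_m w_mP_m,\qquad \mu(w)=P(w)y,\qquad k(w)=\sum_m w_mk_m,\qquad S(w)=\|y-\mu(w)\|^2 .$$
The loss and the risk are $L_n(w)=\|\mu(w)-\mu\|^2$ and $R_n(w)=\mathbb E L_n(w)$. Write
$$L_{opt}=L_n(w_{opt})=\min_{H_M}L_n,\qquad \xi_n=R_n(w^*)=\min_{H_M}R_n .$$
We call $\hat w$ *optimal* if $L_n(\hat w)/L_{opt}\to_p1$.

We consider weights $\hat w$ that minimize
$$C_\psi(w)=\frac{S(w)}{\psi(k(w)/n)}\tag{1}$$
over $H_M$, where $C_\psi=\infty$ if the denominator is not positive. In our theorems a minimizer exists with probability tending to one, and any measurable choice is allowed. Write $c_+=\max(c,0)$. We call $\psi$ *admissible with curvature* $c\in\mathbb R$ if it is continuous on $[0,1]$ and
$$\psi(t)=1-2t+ct^2+o(t^2)\ \text{ as }t\downarrow0,\qquad \psi(t)\le\min\{1,\,1-2t+c_+t^2\}\ \text{ on }[0,1].\tag{2}$$
Every criterion in Table 1 below is admissible. MAPC has $\psi(t)=(1-t)/(1+t)$ and $c=2$.

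The choice $\psi(t)=1-2t$ has $c=0$ and gives model averaging by Rice's $T$:
$$\mathrm{MAT}_n(w)=\frac{nS(w)}{n-2k(w)},\qquad k(w)<n/2.\tag{3}$$
This is the squared norm of an affine function divided by a positive affine function, so it is convex. The constraint concerns the average $k(w)$ and not the individual models.

## 3 Asymptotic Properties

We first obtain the limiting loss ratio and show that our bound on it is attained. We then examine the cost of an unknown variance and allow for heteroskedasticity. Remainder terms involving $w$ are uniform over $H_M$ unless a smaller set is named.

### 3.1 Asymptotic Optimality

**Assumption 1** *For some integer $G\ge1$, $\mathbb E|u_i|^{4G}\le\kappa<\infty$ for all $i$ and $n$.*

Xie's Theorem 1 asserts that MAPC is optimal under Assumption 1 and
$$\xi_n^{-2G}M\sum_mR_n(w_m^0)^G\to0,\tag{4}$$
$$\min_mk_m\to\infty,\qquad K/n\to0.\tag{5}$$
We weaken both (4) and (5).

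**Assumption 2** *At least one of the following holds:*

*(i) $\xi_n^{-2G}\sum_mR_n(w_m^0)^G\to0$;*

*(ii) $M^{1+1/G}/\xi_n\to0$;*

*(iii) the errors are uniformly sub-Gaussian and $M/\xi_n\to0$.*

Part (i) removes the factor $M$ from (4), which originates in Wan et al. (2010). Peng (2025) removed it, with $G=1$, for the risk of the Mallows estimator; here it is removed for the loss. Part (ii) with $G=1$ is the condition of Zhang (2021). Part (iii) corresponds to the excess loss of order $M$ in Peng (2026).

**Assumption 3** *$\eta_n\equiv\min(\xi_n,K)/n\to0$.*

Assumption 3 holds if all models are small relative to $n$. It also holds, whatever their sizes, if the best average estimates $\mu$ consistently in mean square.

To state the lemmas, put $e(w)=\mu(w)-\mu$ and $b(w)=P(w)\mu-\mu$. For pairs $r=(b,A)$ consisting of an $n$-vector and an $n\times n$ matrix, define
$$\langle r_1,r_2\rangle=b_1^\top b_2+\sigma^2\mathrm{Tr}(A_1^\top A_2),\qquad Z(r)=u^\top b+u^\top Au-\sigma^2\mathrm{Tr}A .$$
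Let $r(w)=(b(w),P(w))$ and $Z(w)=Z(r(w))$. Both are affine in $w$, and $R_n(w)=\|r(w)\|^2$.

**Lemma 1** *Let Assumptions 1 and 2 hold. Then $\xi_n\to\infty$, $L_{opt}/\xi_n\to_p1$ and $Z(w)=o_p(L_n(w))$. For nonrandom $w'$ with $R_n(w')=O(\xi_n)$,*
$$e(w')^\top e(w)=\langle r(w'),r(w)\rangle+o_p(L_n(w)).$$
*Under Assumption 2(ii) or 2(iii), also $L_n(w)=(1+o_p(1))R_n(w)$.*

**Lemma 2** *Let Assumptions 1 and 2 hold. Put $v=\Pi u/(\sigma\sqrt n)$, $t=k(w)/n$ and $d(t)=\psi(t)-1+2t$. Then:*

*(i) $\|v\|^2=p/n+o_p(1)$ and $\sigma^2k(w)^2/n\le(p/n+o_p(1))L_n(w)$;*

*(ii) $\sigma k(w)/\sqrt n=v^\top e(w)+o_p(L_n(w)^{1/2})$ on $\{w:L_n(w)\le n\}$;*

*(iii) $S(w)=(1-2t)u^\top u+(1+o_p(1))L_n(w)$. Hence, where $\psi(t)>0$,*
$$C_\psi(w)-u^\top u=\frac{(1+o_p(1))L_n(w)-d(t)\,u^\top u}{\psi(t)}.\tag{6}$$

Equation (6) locates the gap in Xie's proof. Equation (21) of that paper omits the cross term $-2u^\top P(w)u$, and the proof then treats $u^\top u\,(n+k(w))/(n-k(w))$ as free of $w$. The two errors cancel to first order, but they leave about $-2\sigma^2k(w)^2/n$.

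For one model of dimension $k=o(n)$, this remainder is negligible next to the variance $\sigma^2k$. The variance of an average, $\sigma^2\mathrm{Tr}P(w)^2$, can be as small as $\sigma^2k(w)^2/p$, and then the remainder matters. The same ratio of traces appears in the GCV theorem of Craven and Wahba (1979).

Define
$$\Phi(\theta)=1+\frac{\theta^2}{4(1-\theta)}\quad\text{for }\theta<1,\qquad \Phi(\theta)=\infty\quad\text{for }\theta\ge1 .$$

**Theorem 1** *Let Assumptions 1–3 hold. Let $\psi$ be admissible with curvature $c$, and suppose that $\limsup cp/n<1$. Let $w_c$ minimize $R_n(w)-c\sigma^2k(w)^2/n$ over $H_M$. Then*
$$\frac{L_n(\hat w)}{L_{opt}}=\frac{R_n(w_c)}{\xi_n}+o_p(1),\qquad\text{and}\qquad 1\le\frac{R_n(w_c)}{\xi_n}\le\Phi\Big(\frac{cp}{n}\Big)\ \text{ for large }n .$$
*In particular, $\hat w$ is optimal if and only if $R_n(w_c)/\xi_n\to1$.*

**Corollary 1** *Under Assumptions 1–3, an admissible criterion is optimal in each of the following cases:*

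*(i) $c=0$, as for MAT;*

*(ii) $p/n\to0$;*

*(iii) $K^2=o(n\xi_n)$;*

*(iv) $\limsup cp/n<1$ and $k(w^*)^2=o(n\xi_n)$;*

*(v) the models are nested and $\limsup cK/n<1$.*

By part (i), MAT has the property that Xie claimed for MAPC, under weaker assumptions. Parts (ii)–(v) establish it for MAPC itself in several settings. Part (ii) covers the common case where all candidates lie in one model of dimension $o(n)$. For nested models, part (v) relaxes $K/n\to0$ to $\limsup K/n<1/2$ when $\xi_n=o(n)$.

### 3.2 Sharpness of the Bound

**Theorem 2** *Each of the following examples has Gaussian errors.*

*(i) For every $\epsilon\in(0,1/2)$, there are an i.i.d. regression $y_i=\sum_{j\ge1}\beta_jx_{ij}+u_i$ with fixed nonzero coefficients, and candidate models satisfying (4) and (5) almost surely, such that MAPC has*
$$\mathrm P\{L_n(\hat w)/L_{opt}\ge n^{1/2-\epsilon}\}\to1 .$$

*(ii) For every admissible $\psi$ and every $\rho\in(0,1]$, there are fixed designs and means satisfying (4) and (5), with $p/n\to\rho$, such that $L_n(\hat w)/L_{opt}\to_p\Phi(c\rho)$.*

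*(iii) For every $\rho\in[1/2,1]$, there are two nested models and a mean satisfying Assumptions 1–3, with $K/n\to\rho$, such that MAPC has $L_n(\hat w)/L_{opt}\to_p\infty$.*

Part (i) contradicts Xie's Theorem 1 in its own sampling framework. Part (iii) shows that the constant $1/2$ for nested models cannot be raised. Part (ii) and Theorem 1 give the exact worst cases in Table 1. Since $\Phi(\theta)>1$ for $\theta\ne0$, an admissible criterion is optimal throughout Assumptions 1–3 if and only if $c=0$.

**Table 1: Worst Limiting Loss Ratio under Assumptions 1–3 when $p/n\to\rho$**

| Criterion applied to the averaged fit | $\psi(t)$ | $c$ | Ratio, when finite | Infinite for |
|---|---|---|---|---|
| Shibata | $1/(1+2t)$ | 4 | $(1-2\rho)^2/(1-4\rho)$ | $\rho\ge1/4$ |
| MAPC | $(1-t)/(1+t)$ | 2 | $(1-\rho)^2/(1-2\rho)$ | $\rho\ge1/2$ |
| AIC | $e^{-2t}$ | 2 | $(1-\rho)^2/(1-2\rho)$ | $\rho\ge1/2$ |
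| GCV | $(1-t)^2$ | 1 | $(2-\rho)^2/(4-4\rho)$ | $\rho=1$ |
| MAT | $1-2t$ | 0 | $1$ | no $\rho$ |

### 3.3 The Cost of an Unknown Variance

Let $\hat w_T$ minimize (3). The proof of the next theorem shows that $\hat w_T$ also minimizes the Mallows criterion with the variance estimate
$$\hat\sigma^2=\min_{k(w)<n/2}\frac{S(w)}{n-2k(w)} .$$
The fit and the noise level are thus estimated jointly, in the spirit of the scaled lasso of Sun and Zhang (2012). We compare $\hat w_T$ with the infeasible Mallows weights $\tilde w$, which minimize $S(w)+2\sigma^2k(w)$. Assumption 2 is not needed.

**Theorem 3** *Let Assumptions 1 and 3 hold, and let $\|\mu\|^2=O(n)$. Put $\ell_n=M^{1/G}$, or $\ell_n=\log(2M)$ if the errors are uniformly sub-Gaussian. If $\ell_n=o(n)$, then*
$$\|\mu(\hat w_T)-\mu(\tilde w)\|^2=O_p(\ell_n+\eta_nL_{opt}).$$
*If also $\ell_n/L_{opt}\to_p0$, then $\hat w_T$ is optimal if and only if $\tilde w$ is optimal.*

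Theorem 3 carries known-variance results over to a feasible estimator. For example, put $\nu_n=M$ if $M\le\sqrt n$, and $\nu_n=\{n\log(eM/\sqrt n)\}^{1/2}$ otherwise. For i.i.d. sub-Gaussian errors, $\|\mu\|^2=O(n)$ and $\nu_n\le n$, Theorems 2 and 3 of Peng (2026) give $L_n(\tilde w)-L_{opt}=O_p(\nu_n)$.

**Corollary 2** *Let the errors be i.i.d. sub-Gaussian, let $\|\mu\|^2=O(n)$, and let Assumption 3 hold. If $\nu_n/L_{opt}\to_p0$, then MAT is optimal.*

The next theorem shows that Assumption 3 cannot be relaxed to $\eta_n\le\epsilon$ for any fixed $\epsilon>0$, whatever method is used. It rests on the familiar fact that an omitted regressor can be indistinguishable from noise.

**Theorem 4** *Fix $\tau,\delta\in(0,1)$. There are two i.i.d. Gaussian regressions with the same two nested candidates, both satisfying Assumptions 1 and 2, for which $K/n\to\tau$ and $\xi_n/n$ has a probability limit in $(0,\delta)$. For every rule $\hat w$ based on $y$ and the candidate regressors,*
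$$\liminf_{n\to\infty}\ \max_{j=1,2}\ \mathrm P_j\Big\{\frac{L_n(\hat w)}{L_{opt}}\ge1+\frac{\tau\delta}{16}\Big\}\ge\frac12 .$$

### 3.4 Heteroskedastic Errors

Earlier criteria for heteroskedastic errors use leave-one-out residuals (Hansen and Racine 2012) or an estimated covariance matrix (Liu and Okui 2013; Zhao, Zhang and Gao 2016). We instead apply the correction in (3) to each observation. Let $h_i(w)$ be the $i$th diagonal element of $P(w)$, and define
$$\mathrm{HMAT}_n(w)=\sum_{i=1}^n\frac{(y_i-\mu_i(w))^2}{1-2h_i(w)} .$$
This criterion is convex when the largest leverage $\bar h=\max_{i,m}h_i(w_m^0)$ is below $1/2$.

**Theorem 5** *Let the errors be independent with mean zero and possibly unequal variances bounded away from zero. If Assumption 1 and (4) hold and $\bar h\to0$, then the minimizer of $\mathrm{HMAT}_n$ over $H_M$ is optimal.*

No rate is required of $\bar h$, and $p$ is unrestricted.

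## 4 Conclusion

Criteria that agree to first order can behave very differently when they average non-nested models with many regressors in total. Under Assumptions 1–3, the worst-case loss ratio depends only on the product of the curvature $c$ and the limit of $p/n$. Replacing the MAPC factor $(n+k)/(n-k)$ by $n/(n-2k)$ removes the inefficiency and gives a convex program. Our results are asymptotic and concern in-sample loss. Assumption 2 is sufficient, and we do not claim that it is necessary.

## A Proof

Throughout, $C$ denotes a constant that may change from line to line. We write $r_m=(b_m,P_m)=r(w_m^0)$ and $R_m=R_n(w_m^0)$. Since $e(w)=b(w)+P(w)u$ and $y-\mu(w)=u-e(w)$,
$$u^\top e(w)=\sigma^2k(w)+Z(w),\qquad S(w)=u^\top u-2\sigma^2k(w)-2Z(w)+L_n(w).\tag{7}$$
For nonrandom $r=(b,A)$, Assumption 1 and Theorem 2 of Whittle (1960) give
$$\mathbb E|Z(r)|^{2G}\le C\|r\|^{2G}.\tag{8}$$
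For uniformly sub-Gaussian errors, Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin 2013) give, for $x>0$,
$$\mathrm P\{|Z(r)|>C(\sqrt x\,\|r\|+x\|A\|_{op})\}\le4e^{-x}.\tag{9}$$

**Proof of Lemma 1.** Each part of Assumption 2 implies $\xi_n\to\infty$, because $R_m\ge\xi_n$ and $M\ge1$. For any $w'$ and $w$,
$$e(w')^\top e(w)-\langle r(w'),r(w)\rangle=Z\big(P(w)b(w')+P(w')b(w),\,P(w')P(w)\big).\tag{10}$$

Suppose Assumption 2(i) holds, and let $w'$ be as in the lemma. Both $Z(w)$ and (10) are affine in $w$, so their absolute values are largest at vertices. At $w_m^0$, the argument of $Z$ in (10) has squared norm at most $2R_n(w')+2R_m\le CR_m$. By (8), Markov's inequality and a union bound, both $Z(w)$ and (10) are $o_p(\xi_n)$.

Take $w'=w^*$. Setting $w=w^*$ gives $L_n(w^*)=\xi_n+o_p(\xi_n)$. The first-order condition for $w^*$ is $\langle r(w^*),r(w)\rangle\ge\xi_n$. Hence
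$$L_n(w)\ge2e(w^*)^\top e(w)-L_n(w^*)\ge\xi_n-o_p(\xi_n).$$
The claims follow in this case.

For the other cases, let $\mathcal T$ consist of the identity and the $2M$ maps $(b,A)\mapsto(P_mb,0)$ and $(b,A)\mapsto(0,P_mA)$. These increase neither $\|r\|$ nor $\|A\|_{op}$. We show that
$$\max_{T\in\mathcal T}|Z(Tr(w))|\le o_p(1)\sqrt{\xi_nR_n(w)}.\tag{11}$$
Let $F$ be the span of $r_1,\dots,r_M$, with orthonormal basis $(f_j)$.

Under Assumption 2(ii), use $Z(Tr)^2\le\|r\|^2\sum_jZ(Tf_j)^2$ for $r\in F$. By (8) and Minkowski's inequality, the sum has $G$th moment at most $CM^G$. Its maximum over $\mathcal T$ is therefore $O_p(M^{1+1/G})$, which gives (11).

Under Assumption 2(iii), give $F$ the norm $\|r\|_*=\sqrt M\|r\|+M\|A\|_{op}$. Its unit ball has a $1/2$-net of at most $5^M$ points. The supremum of a linear functional's absolute value on the ball is at most twice its maximum on the net. Apply (9) with $x=\lambda M$ and $\lambda\ge1$. With probability at least $1-4(2M+1)5^Me^{-\lambda M}$, we get $|Z(Tr)|\le2C\lambda\|r\|_*$ for all $T\in\mathcal T$ and $r\in F$. Since $\|r(w)\|_*\le\sqrt{MR_n(w)}+M$, this gives (11).

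The right side of (10) equals
$$\sum_mw_mZ(P_mb(w'),0)+\sum_mw'_m\{Z(P_mb(w),0)+Z(0,P_mP(w))\}.$$
By (11), this is $o_p(1)\sqrt{\xi_n}\{R_n(w')^{1/2}+R_n(w)^{1/2}\}$, uniformly in both arguments. Taking $w'=w$ gives $L_n(w)=(1+o_p(1))R_n(w)$. The remaining claims follow from this, the last bound and (11). ∎

**Proof of Lemma 2.** By (8), $\|v\|^2=p/n+O_p(n^{-1/2})$ and $u^\top u/n=\sigma^2+O_p(n^{-1/2})$. Since $(I-\Pi)e(w)=-(I-\Pi)\mu$, equation (7) gives
$$\frac{\sigma k(w)}{\sqrt n}=v^\top e(w)-\frac{u^\top(I-\Pi)\mu+Z(w)}{\sigma\sqrt n}.$$
Here $|u^\top(I-\Pi)\mu|=O_p(1)\|(I-\Pi)\mu\|\le O_p(1)L_n(w)^{1/2}$. Let $\epsilon_n=\sup_w|Z(w)|/L_n(w)$, which is $o_p(1)$ by Lemma 1.

If $\epsilon_nL_n(w)\le n$, then $|Z(w)|/\sqrt n\le\{\epsilon_nL_n(w)\}^{1/2}$. This proves (ii), and it proves (i) for such $w$ by the Cauchy–Schwarz inequality. If $\epsilon_nL_n(w)>n$, then $k(w)^2/n\le n<\epsilon_nL_n(w)$, so (i) holds again.

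Finally, (7) gives
$$S(w)-(1-2t)u^\top u=L_n(w)-2Z(w)+2(u^\top u/n-\sigma^2)k(w).$$
By (i), the last term is $O_p(L_n(w)^{1/2})$. This is $o_p(L_n(w))$ because $L_{opt}\to_p\infty$, and (iii) follows. ∎

**Proof of Theorem 1.** We first prove the deterministic bound. Put $g=(0,\Pi/(\sigma\sqrt n))$, so that
$$\|g\|^2=p/n,\qquad \langle g,r(w)\rangle=\sigma k(w)/\sqrt n .$$
Define the self-adjoint map $Br=r-c\langle g,r\rangle g$. Its eigenvalues are $1$ and $\lambda=1-cp/n$, and $\lambda$ is bounded away from zero for large $n$. The point $r_c=r(w_c)$ minimizes $\langle Br,r\rangle$ over the convex set $r(H_M)$. Hence
$$\langle Br_c,r(w)-r_c\rangle\ge0\qquad\text{for all }w\in H_M.\tag{12}$$
Taking $w=w^*$ gives $\langle Br_c,r_c\rangle\le\|Br_c\|\sqrt{\xi_n}$. Since $(B-I)(B-\lambda I)=0$, the usual argument for Kantorovich's inequality gives
$$2\sqrt\lambda\,\|Br_c\|\,\|r_c\|\le\|Br_c\|^2+\lambda\|r_c\|^2=(1+\lambda)\langle Br_c,r_c\rangle .$$
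Therefore $R_n(w_c)/\xi_n\le(1+\lambda)^2/(4\lambda)=\Phi(cp/n)$.

We turn to the loss ratio. By Assumption 3 and a subsequence argument, it suffices to treat two cases.

*Case 1: $K=o(n)$ and $K^2=o(n\xi_n)$.* This includes every subsequence on which $\xi_n/n$ is bounded away from zero. We have $\psi(t)\to1$ uniformly and $d(t)u^\top u=O_p(K^2/n)=o_p(\xi_n)$. By (6) and Lemma 1,
$$C_\psi(w)-u^\top u=(1+o_p(1))L_n(w).$$
Thus $\hat w$ is optimal. Also $R_n(w_c)\le\xi_n+|c|\sigma^2K^2/n=(1+o(1))\xi_n$. This case uses no condition on $p$.

*Case 2: $\xi_n=o(n)$.* By (2) and Lemma 2(i), the numerator in (6) is at least $(1-c_+p/n-o_p(1))L_n(w)$. Since $\psi\le1$, there is a constant $\epsilon>0$ such that, with probability tending to one,
$$C_\psi(w)-u^\top u\ge\epsilon L_n(w)\qquad\text{for all }w.\tag{13}$$
Where $\psi(t)=0$, that numerator equals $S(w)$, which is therefore positive. Thus $C_\psi$ is lower semicontinuous and attains its minimum.

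Put $Q(e)=\|e\|^2-c(v^\top e)^2$, and fix $a>0$. On the set $\{L_n(w)\le a\xi_n\}$, Lemma 2 gives $t=o_p(1)$ and
$$C_\psi(w)-u^\top u=Q(e(w))+o_p(\xi_n).\tag{14}$$
By Lemma 1 and the deterministic bound, $L_n(w_c)=R_n(w_c)+o_p(\xi_n)=O_p(\xi_n)$. Since $C_\psi(\hat w)\le C_\psi(w_c)$, (13) and (14) give $L_n(\hat w)=O_p(\xi_n)$. Hence (14) applies at both points. Writing $\hat e=e(\hat w)$ and $e_c=e(w_c)$, we obtain
$$Q(\hat e)\le Q(e_c)+o_p(\xi_n).$$
Lemma 1 with $w'=w_c$ and Lemma 2(ii) give
$$\begin{aligned}Q(\hat e)-Q(e_c)-Q(\hat e-e_c)&=2e_c^\top(\hat e-e_c)-2c\,(v^\top e_c)\,v^\top(\hat e-e_c)\\&=2\langle Br_c,r(\hat w)-r_c\rangle+o_p(\xi_n).\end{aligned}$$
By (12), it follows that $Q(\hat e-e_c)\le o_p(\xi_n)$. Since $Q(e)\ge(1-c_+\|v\|^2)\|e\|^2$, we get $\|\hat e-e_c\|^2=o_p(\xi_n)$. Therefore $L_n(\hat w)=R_n(w_c)+o_p(\xi_n)$. Dividing by $L_{opt}=(1+o_p(1))\xi_n$ completes the proof. ∎

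**Proof of Corollary 1.** Parts (i) and (ii) follow from $\Phi(cp/n)\to1$. Under (iii), Assumption 3 forces $K=o(n)$, so Case 1 above applies.

For (iv), put $r^*=r(w^*)$ and $z=r_c-r^*$. We have $\langle Br_c,z\rangle\le0$ by (12), and $\langle r^*,z\rangle\ge0$ by the first-order condition for $w^*$. Hence
$$\min(1,\lambda)\|z\|^2\le\langle Bz,z\rangle\le c\langle g,r^*\rangle\langle g,z\rangle\le|c|\,\sigma k(w^*)\|z\|/\sqrt n .$$
Thus $\|z\|^2=o(\xi_n)$ and $R_n(w_c)/\xi_n\to1$.

For (v), we have $p=K$. Let $m$ be the largest model with $w^*_m>0$. The first-order condition for $w^*$ holds with equality at $w_m^0$, and $P(w^*)P_m=P(w^*)$. Therefore
$$\xi_n=\langle r^*,r_m\rangle=\|b_m\|^2+\sigma^2k(w^*).$$
It follows that $k(w^*)^2\le C\xi_n\min(\xi_n,K)=o(n\xi_n)$, so (iv) applies. ∎

**Proof of Theorem 2.** Take $\sigma^2=1$.

*Part (i).* Let all $x_{ij}$ and $u_i$ be independent standard normal variables, and let $\beta_j=2^{-j}$. Fix $0<\delta<\epsilon/2$ and put
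$$k_0=\lceil n^{1/2}\rceil,\qquad q=\lceil n^{1-\delta}\rceil,\qquad N=\lceil n^{2\delta}\rceil .$$
Model $0$ contains the first $k_0$ regressors. For $m=1,\dots,N$, model $m$ adds to model $0$ the $m$th subsequent block of $q$ regressors.

Every $\|b(w)\|^2$ is at most $\sum_i(\sum_{j>k_0}\beta_jx_{ij})^2$. This has mean at most $n4^{-k_0}$, which is summable, so it tends to zero almost surely. Hence $\xi_n=k_0+o(1)$ and $\max_mR_m=O(q)$ almost surely. With $G=5$, the left side of (4) is $O(n^{4\delta-5\delta})$. Condition (5) also holds. Lemmas 1 and 2 apply conditionally on the regressors, and hence unconditionally.

Let $\bar w$ put weight $1/N$ on each of models $1,\dots,N$. Write $A_m=P_m-P_0$ and $\bar A=N^{-1}\sum_{m\ge1}A_m$. Given the first $k_0$ regressors, the $A_m$ are independent projections of rank $q$. By rotation invariance, each has conditional mean $q(I-P_0)/(n-k_0)$. Therefore
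$$\mathbb E\,\mathrm{Tr}\bar A^2=\frac qN+\Big(1-\frac1N\Big)\frac{q^2}{n-k_0}.$$
The Cauchy–Schwarz inequality gives $\mathrm{Tr}\bar A^2\ge q^2/(n-k_0)$. By Markov's inequality, $\mathrm{Tr}\bar A^2=q^2/(n-k_0)+O_p(q/N)$. Both $k_0$ and $q/N$ are $o(q^2/n)$, so $R_n(\bar w)=(1+o_p(1))q^2/n$. By (8) and (10), the same holds for $L_n(\bar w)$.

For MAPC, $d(t)=2t^2/(1+t)$, and $t\to0$ uniformly. Equation (6) gives
$$C_\psi(\bar w)-u^\top u=-(1+o_p(1))q^2/n .$$
Equation (6), Lemma 2(i) and $p\le n$ also give $C_\psi(w)-u^\top u\ge-(1+o_p(1))L_n(w)$ for all $w$. Hence $L_n(\hat w)\ge(1-o_p(1))q^2/n$. Since $L_{opt}=(1+o_p(1))\sqrt n$, the loss ratio is at least $(1-o_p(1))n^{1/2-2\delta}$.

*Part (ii).* Put $\theta=c\rho$, fix $\gamma>0$, and let
$$k_0=\lceil\sqrt n\rceil,\qquad N=\lceil\log n\rceil,\qquad q=\lfloor(\rho n-k_0-1)/N\rfloor,\qquad V=q/N .$$
Choose mutually orthogonal subspaces $E_0,E_1,\dots,E_N$ of dimensions $k_0,q,\dots,q$. Choose $\mu$ orthogonal to all of them, with $\|\mu\|^2=\gamma V$. Model $0$ is $E_0$, and model $m\ge1$ is $E_0+\mathrm{span}(\mu)+E_m$. Then $p/n\to\rho$ and (5) holds.

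Write $\alpha=1-w_0$ and $J(w)=N\sum_{m\ge1}(w_m-\alpha/N)^2$. Direct calculation gives
$$\begin{aligned}R_n(w)&=k_0+\alpha^2+V\{\gamma(1-\alpha)^2+\alpha^2+J(w)\},\\ k(w)^2/n&=\{k_0+\alpha(q+1)\}^2/n=\rho V\alpha^2+o(V).\end{aligned}$$
Thus $\xi_n\sim V\gamma/(1+\gamma)$. With $G=1$, the left side of (4) is $O(N^5/n)$, and Assumption 2(ii) also holds. By Lemma 1 and (6),
$$\frac{C_\psi(w)-u^\top u}{V}=\gamma(1-\alpha)^2+(1-\theta)\alpha^2+(1+o_p(1))J(w)+o_p(1).$$
For each $\alpha$, the value $J=0$ is feasible. Hence $J(\hat w)\to_p0$, and $\hat\alpha$ converges in probability to the unique minimizer of $\gamma(1-\alpha)^2+(1-\theta)\alpha^2$ on $[0,1]$.

If $\theta<1$, take $\gamma=1-\theta$. The minimizer is $1/2$, and the loss ratio tends to $(1+\gamma)^2/(4\gamma)=\Phi(\theta)$.

If $\theta\ge1$, the minimizer is $1$, and the ratio tends to $1+1/\gamma$. For $\gamma=1/j$, choose increasing $n_j$ such that, for $n\ge n_j$, both the left side of (4) and the probability that the ratio is below $j$ are at most $1/j$. Using $\gamma=1/j$ for $n_j\le n<n_{j+1}$ makes the ratio diverge.

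*Part (iii).* Let $\mu=0$, $k_1=\lceil\sqrt n\rceil$ and $k_2=\lfloor\tau n\rfloor$, with $\tau\in(1/2,1)$. Then $\xi_n=k_1$, and Assumptions 1–3 hold. Let $\alpha$ be the weight on the larger model. Uniformly in $\alpha$, we have $L_n/n\to_p\tau\alpha^2$ and
$$\frac{C_\psi}{n}\to_p(1-2\tau\alpha+\tau\alpha^2)\frac{1+\tau\alpha}{1-\tau\alpha}=1+\frac{\tau\alpha^2(1-2\tau+\tau\alpha)}{1-\tau\alpha}.$$
The limit equals $1$ at $\alpha=0$, and its minimum is below $1$. So $\hat\alpha$ exceeds a positive constant with probability tending to one. Then $L_n(\hat w)$ is of order $n$, while $L_{opt}=O_p(\sqrt n)$. The endpoints $\rho=1/2$ and $\rho=1$ follow by taking $\tau_j\to\rho$ and using the diagonal argument of part (ii). ∎

**Proof of Theorem 3.** Put $\zeta=|u^\top u-n\sigma^2|+2\max_m|Z(r_m)|$. Since $\max_mR_m=O(n)$, a union bound with (8) or (9) gives $\zeta=O_p(\sqrt{n\ell_n})=o_p(n)$. By (7), for all $w$,
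$$|S(w)-\sigma^2(n-2k(w))-L_n(w)|\le\zeta,\qquad \sigma^2k(w)\le\|u\|L_n(w)^{1/2}+\zeta.\tag{15}$$
Markov's inequality gives $L_{opt}\le L_n(w^*)=O_p(\xi_n)$. Assumption 3, (15) and $k(w)\le K$ then give $k(w_{opt})=o_p(n)$.

We may therefore work on the event where $k(w_{opt})\le n/4$, $u^\top u\le2\sigma^2n$ and $\zeta\le\sigma^2n/100$. On this event, (15) shows that $k(w)\ge n/4$ implies $L_n(w)>\zeta$, and hence $S(w)>\sigma^2(n-2k(w))$. In particular, $S>0$ where $k(w)=n/2$, so $\hat w_T$ exists.

If $k(\hat w_T)\ge n/4$, then $\hat\sigma^2>\sigma^2$. Otherwise, (15) gives $\hat\sigma^2\ge\sigma^2-2\zeta/n$. Evaluating the criterion at $w_{opt}$ bounds $\hat\sigma^2$ from above, and we conclude that
$$|\hat\sigma^2-\sigma^2|\le2(\zeta+L_{opt})/n.\tag{16}$$

On $\{k(w)<n/2\}$ we have $S(w)+2\hat\sigma^2k(w)\ge n\hat\sigma^2$, with equality at $\hat w_T$. So $\hat w_T$ is a local minimizer of this convex function, and hence a global minimizer on $H_M$.

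Put $\Delta=\mu(\hat w_T)-\mu(\tilde w)$, $\Delta_k=k(\hat w_T)-k(\tilde w)$ and $\tilde u=y-\mu(\tilde w)$. The first-order conditions for $\tilde w$ and $\hat w_T$ are
$$\tilde u^\top\Delta\le\sigma^2\Delta_k,\qquad(\tilde u-\Delta)^\top\Delta\ge\hat\sigma^2\Delta_k .$$
As in the standard stability argument for proximal maps, they imply
$$\|\Delta\|^2\le(\sigma^2-\hat\sigma^2)\Delta_k,\qquad\|\Delta\|^2\le(1-\hat\sigma^2/\sigma^2)\,\tilde u^\top\Delta .$$
Since $|\Delta_k|\le K$ and $\|\tilde u\|^2\le\|y\|^2=O_p(n)$,
$$\|\Delta\|^2\le O_p(1)\min\{K|\hat\sigma^2-\sigma^2|,\ n(\hat\sigma^2-\sigma^2)^2\}.$$
If $L_{opt}\le\zeta$, (16) bounds this by $O_p(\zeta^2/n)=O_p(\ell_n)$. Otherwise, it bounds it by $O_p(1)L_{opt}\min(K,L_{opt})/n=O_p(\eta_nL_{opt})$.

The last assertion follows from $|L_n(\hat w_T)^{1/2}-L_n(\tilde w)^{1/2}|\le\|\Delta\|$. ∎

**Proof of Corollary 2.** Since $L_{opt}=O_p(n)$, the hypothesis gives $\nu_n=o(n)$, and hence $\log(2M)=O(\nu_n)$. Peng's bound shows that $\tilde w$ is optimal, and Theorem 3 applies. ∎

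**Proof of Theorem 4.** Let the $x_{ij}$, $j\ge0$, be independent standard normal variables. For $\phi\in\{\delta/2,\delta\}$, let $\mu_i=\sqrt\phi\,x_{i0}$, with independent errors $u_i\sim N(0,1-\phi)$. The first candidate uses $x_{i1}$. The second uses $x_{i1},\dots,x_{iK}$, where $K=\lfloor\tau n\rfloor$.

Let $\alpha$ be the weight on the second model. The vectors $\mu$ and $u$ are isotropic and independent of each other and of the projections. The law of large numbers therefore shows that both $L_n/n$ and $R_n/n$ converge in probability, uniformly in $\alpha$, to
$$(1-\tau)\phi+\tau\{(1-\alpha)^2\phi+\alpha^2(1-\phi)\}=\phi(1-\tau\phi)+\tau(\alpha-\phi)^2 .$$
Also $\xi_n\ge\|(I-P_2)\mu\|^2$, which is distributed as $\phi\chi^2_{n-K}$ and so diverges almost surely. Thus Assumption 2(ii) holds.

For both values of $\phi$, the vector $y$ is $N(0,I)$ and independent of the candidate regressors. So $\hat\alpha$ has the same law in both regressions. For each $n$, at least one value of $\phi$ therefore has $\mathrm P\{|\hat\alpha-\phi|\ge\delta/4\}\ge1/2$. On that event, the loss ratio is at least
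$$1+\frac{\tau\delta^2}{16\,\phi(1-\tau\phi)}-o_p(1).$$
The result follows because $\phi(1-\tau\phi)<\delta$. ∎

**Proof of Theorem 5.** Let $D$ and $D_m$ be the diagonal parts of $P(w)$ and $P_m$. Suppress the argument $w$, and put $f=e-Du=b+(P-D)u$. Using $1/(1-2h)=1+2h+4h^2/(1-2h)$,
$$\begin{aligned}\mathrm{HMAT}_n-u^\top u&=\sum_i\frac{e_i^2-2u_if_i}{1-2h_i}\\&=(1+O(\bar h))L_n-2u^\top f-4u^\top Df+O(\bar h)\,\|Du\|\,\|f\| .\end{aligned}\tag{17}$$

Redefine $Z(b,A)=u^\top b+u^\top Au-\mathbb E(u^\top Au)$. Whittle's inequality does not require equal variances, so $\mathbb E|Z(b,A)|^{2G}\le C\{\|b\|^2+\mathrm{Tr}(A^\top A)\}^G$. Each of the four quantities
$$L_n-R_n,\qquad u^\top f,\qquad u^\top Df,\qquad\|Du\|^2-\mathbb E\|Du\|^2$$
equals $\sum_{m,l}w_mw_lZ(r_{ml})$, where $r_{ml}$ is, respectively,
$$(2P_lb_m,\,P_lP_m),\qquad(b_m,\,P_m-D_m),\qquad(D_lb_m,\,D_l(P_m-D_m)),\qquad(0,\,D_lD_m).$$
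The second and third need no centering because their matrices have zero diagonal.

In each case the squared entries of $r_{ml}$ sum to at most $4\|b_m\|^2+k_m$. This is at most $CR_m$ because the variances are bounded away from zero. By (4) and a union bound over $(m,l)$, all four quantities are $o_p(\xi_n)$.

Finally, $\mathbb E\|Du\|^2\le\mathbb E\|Pu\|^2\le R_n$, so $\|Du\|$ and $\|f\|$ are $O_p(L_n^{1/2})$. By (17), $\mathrm{HMAT}_n(w)-u^\top u=(1+o_p(1))L_n(w)$, which implies optimality. ∎
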